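# A Damped Newton Proof of the Finite-Sample Bounds for Trust Region Policy Optimization in Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ocello et al. (2025) bound the distance between the iterates of Mean-Field Trust Region Policy Optimization (MF-TRPO) and the equilibrium of a finite entropy-regularized game. We give a short, self-contained proof for both the exact and the sample-based algorithm. Written in its logits, TRPO is a damped Newton method for the soft Bellman equation, so its residual obeys a recursion that telescopes. This one recursion replaces the mirror descent analysis and the passage from values to policies. It also lowers the sample complexity of an $\varepsilon$-equilibrium from $\widetilde O(\varepsilon^{-6})$ to $\widetilde O(\varepsilon^{-2})$, and to $\widetilde O(\varepsilon^{-3/2})$ if the last policy is returned.

## 1. Introduction

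In a stationary mean-field game (MFG), an equilibrium is a population distribution that is preserved when every agent responds optimally to it. MF-TRPO (Ocello et al., 2025) looks for one by alternating two operations. It runs $L$ steps of TRPO against the current population, and then moves the population a fraction $\beta_k$ of the way toward the distribution produced by the new policy.

The main theorem of that paper (Theorem D.4, summarized in Proposition 5.2) concerns batches of order $\epsilon^{-2}\log(1/\delta)$ trajectories. It states that, with probability at least $1-\delta$,

$$
\|\mu_k-\mu_\star\|_2^2\le \Gamma_k+C\,\frac{\log L}{L}+C\epsilon,
\qquad
\Gamma_k:=\exp\Big(-\frac\tau2\sum_{j=1}^k\beta_j\Big)\|\mu_0-\mu_\star\|_2^2. \tag{1}
$$

Here $\mu_\star$ is the equilibrium and $\tau$ is a monotonicity constant. For the exact algorithm the last term is absent (Theorem C.5).

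The original proof imports the TRPO theory of Shani et al. (2020), which rests on mirror descent inequalities, value differences and, in the exact case, policy improvement. It then turns value gaps into policy gaps through a Bregman identity for occupation measures. We need none of these steps. We bound the Bellman residual of the logits, which controls the policy at every state.

**Related works.** Policy iteration has long been understood as Newton's method (Puterman & Brumelle, 1979). Z. Li et al. (2023) treat the regularized case, and H. Li et al. (2021) view the regularized natural policy gradient as an approximate Newton method. Measuring the progress of a damped Newton method by its residual is also classical (Deuflhard, 2004).

Policies that are a softmax of averaged $Q$-functions appear in Vieillard et al. (2020), Cen et al. (2022) and Nanda & Chen (2026). The last two are the closest analyses by Bellman operators. Both use policy improvement and obtain a contraction factor $1-(1-\gamma)\alpha$ for an averaging weight $\alpha$. For the TRPO weights $1/(\ell+2)$, such factors multiply only to order $L^{-(1-\gamma)}$, which does not give (1). Cen et al. (2022) and Chen et al. (2026) track one-sided Bellman-type errors as auxiliary quantities. Here a two-sided residual bound is the entire analysis of the policy update.

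For the population update we use the contractive averaging of Zarantonello (1960); see Guo & Laurière (2026) for its use in MFG. Lipschitz continuity of the regularized best response is known (Cui & Koeppl, 2021; Anahtarci et al., 2023). Akbaş et al. (2026) also pass from $Q$-errors to policy errors through the softmax, for soft $Q$-learning in contractive average-reward games.

**Contributions.**

1. We prove (1) under the original assumptions and with the original batch sizes. There is no union bound over iterations.
2. The same proof covers the last iterate of sample-based TRPO, for which the original analysis gives no guarantee.
3. We bound exploitability by the squares of the errors, which yields the improved sample complexity.

Apart from misprints, two points in the printed statement need correction. The step-size threshold must use a true Lipschitz constant of the population map. Population trajectories must start from $\mu_{k-1}$, as the original main text prescribes and the original proof assumes; the replay routine in its appendix does not achieve this. Appendix D shows that (1) is false without either correction.

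## 2. Framework

**Notations.** The state set $\mathcal S$ and action set $\mathcal A$ are finite, with $|\mathcal S|\ge2$. Distributions $\mu\in\mathcal P(\mathcal S)$ are row vectors. The model consists of a kernel $\mathsf P(s'|s,a,\mu)$, a reward $r(s,a,\mu)\in[0,\|r\|_\infty]$, a discount $\gamma\in[0,1)$ and a regularization parameter $\eta>0$. Put
$$R=\|r\|_\infty+\eta\log|\mathcal A|,\qquad B=R/(1-\gamma).$$

A policy $\pi$ induces the transition matrix $\mathsf P^\pi_\mu$ and the occupation measure $d^\pi_{\xi,\mu}=(1-\gamma)\sum_{t\ge0}\gamma^t\xi(\mathsf P_\mu^\pi)^t$. For policies and transition matrices, $\|\cdot\|_{\rm row}$ is the largest $\ell_1$-norm of a row. Thus $\|\mathsf P^\pi_\mu-\mathsf P^{\pi'}_\mu\|_{\rm row}\le\|\pi-\pi'\|_{\rm row}$.

**Problem formulation.** Against a fixed $\mu$, an agent with $s_0\sim\xi$ maximizes
$$J(\pi,\mu,\xi)=\mathbb E\sum_{t\ge0}\gamma^t\big[r(s_t,a_t,\mu)-\eta\log\pi(a_t|s_t)\big].$$
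For $z\in\mathbb R^{\mathcal S\times\mathcal A}$, let $\sigma(z)$ be the policy with $\sigma(z)(a|s)\propto e^{z(s,a)/\eta}$, and set
$$Fz(s)=\eta\log\sum_ae^{z(s,a)/\eta},\qquad F^\pi z(s)=\sum_a\pi(a|s)\big[z(s,a)-\eta\log\pi(a|s)\big].$$
The soft Bellman operator is
$$\mathcal T_\mu z(s,a)=r(s,a,\mu)+\gamma\sum_{s'}\mathsf P(s'|s,a,\mu)\,Fz(s').$$
Replacing $F$ by $F^\pi$ gives the affine operator $\mathcal T^\pi_\mu$.

We use the basic facts of regularized dynamic programming (Geist et al., 2019). Both operators are $\gamma$-contractions for $\|\cdot\|_\infty$; call their fixed points $Q_\mu$ and $Q^\pi_\mu$. The value function of $\pi$ is $F^\pi Q^\pi_\mu$. The best response is $\pi_\mu=\sigma(Q_\mu)$, and its value function is $FQ_\mu$. All value functions and $Q$-functions lie in $[0,B]$. Contraction gives
$$\|z-Q_\mu\|_\infty\le\frac{\|\mathcal T_\mu z-z\|_\infty}{1-\gamma}. \tag{2}$$

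**Interactions with the environment.** A *reset* draws the state from a distribution $\nu$. A *step* takes an action and a population, returns the reward and advances the state.

**Nash equilibrium.** Write $\mathsf K_\mu=\mathsf P_\mu^{\pi_\mu}$. The pair $(\pi_{\mu_\star},\mu_\star)$ is a mean-field Nash equilibrium (MFNE) when $\mu_\star\mathsf K_{\mu_\star}=\mu_\star$.

**Exploitability.** Let $\lambda=\lambda_{\pi,\mu}$ be the stationary distribution of $\mathsf P_\mu^\pi$. The pair $(\pi,\mu)$ is an $\varepsilon$-MFNE when
$$\phi(\pi,\mu):=\max_{\pi'}J(\pi',\lambda,\lambda)-J(\pi,\lambda,\lambda)\le\varepsilon. \tag{3}$$

## 3. Assumptions

The four assumptions are those of Ocello et al. (2025).

**A-1.** For all $s,a,\mu,\mu'$,
$$|r(s,a,\mu)-r(s,a,\mu')|\le L_r\|\mu-\mu'\|_2,\qquad\|\mathsf P(\cdot|s,a,\mu)-\mathsf P(\cdot|s,a,\mu')\|_1\le L_{\mathsf P}\|\mu-\mu'\|_2.$$

**A-2.** For some integer $M\ge1$ and some $\tau>0$, the map $\Phi(\mu)=\mu\mathsf K_\mu^M$ satisfies
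$$\langle\mu-\mu',\Phi(\mu)-\Phi(\mu')\rangle\le(1-\tau)\|\mu-\mu'\|_2^2\qquad\text{for all }\mu,\mu'.$$

**A-3.** Each $\mathsf P_\mu^\pi$ has exactly one stationary distribution. For some $C_{\rm Erg}>0$ and $\rho\in(0,1]$, and all $\xi,\mu,t$,
$$\|\xi\mathsf K_\mu^t-\lambda_{\pi_\mu,\mu}\|_{\rm TV}\le C_{\rm Erg}\rho^t.$$

Put $\kappa=\sum_{t<M}\min\{1,2C_{\rm Erg}\rho^t\}$. Only the exploitability bounds need A-3. Everything else holds without it, with $\kappa=M$.

**A-4.** $C_\nu:=\sup_\mu\max_s d^{\pi_\mu}_{\mu,\mu}(s)/\nu(s)$ is finite.

Clearly $C_\nu\ge1$. Choosing for $\mu$ the point mass at $s$ gives the first bound below, and the second follows from $d^\pi_{\nu,\mu}\ge(1-\gamma)\nu$:
$$\nu(s)\ge\frac{1-\gamma}{C_\nu},\qquad d^\pi_{\nu,\mu}(s)\ge p:=\frac{(1-\gamma)^2}{C_\nu}\qquad\text{for all }s,\pi,\mu. \tag{4}$$

**Proposition 3.1.** *Assume A-1, and set $L_Q=(L_r+\gamma BL_{\mathsf P})/(1-\gamma)$ and $L_{\mathsf K}=L_{\mathsf P}+L_Q/\eta$. Then*
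$$\|Q_\mu-Q_{\mu'}\|_\infty\le L_Q\|\mu-\mu'\|_2,\qquad\|\mathsf K_\mu-\mathsf K_{\mu'}\|_{\rm row}\le L_{\mathsf K}\|\mu-\mu'\|_2,$$
*and the Euclidean Lipschitz constant $\Lambda$ of $\Phi$ is at most $\sqrt{|\mathcal S|}+\kappa L_{\mathsf K}$.*

Brouwer's theorem, applied to $\mu\mapsto\mu\mathsf K_\mu$, now gives an equilibrium $\mu_\star$. It is a fixed point of $\Phi$, so it is unique by A-2. Throughout, the step sizes are deterministic and satisfy
$$0\le\beta_k\le\frac{\tau}{\Lambda^2+2\tau}. \tag{5}$$

## 4. Exact algorithm: Exact MF-TRPO

**TRPO.** Fix $\mu$ and let $\pi_0$ be uniform. Given an estimate $\hat Q_\ell$ of $Q_\mu^{\pi_\ell}$, TRPO sets
$$\pi_{\ell+1}(a|s)\propto\pi_\ell(a|s)\exp\Big(\frac{\hat Q_\ell(s,a)-\eta\log\pi_\ell(a|s)}{\eta(\ell+2)}\Big).$$
Equivalently,
$$\pi_\ell=\sigma(z_\ell),\qquad z_0=0,\qquad(\ell+2)z_{\ell+1}=(\ell+1)z_\ell+\hat Q_\ell. \tag{6}$$

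The operator $\mathcal T_\mu^{\pi_\ell}$ is tangent to $\mathcal T_\mu$ at $z_\ell$. Its fixed point $Q_\mu^{\pi_\ell}$ is therefore the Newton iterate for the equation $\mathcal T_\mu z=z$, and (6) is a Newton step damped by $1/(\ell+2)$. This gives the following deterministic bound, which serves both algorithms.

**Proposition 4.1.** *Let the $\hat Q_\ell$ be any arrays with entries in $[0,D]$, and put $e_\ell=\|\hat Q_\ell-Q_\mu^{\pi_\ell}\|_\infty$. For every $\ell\ge0$,*
$$\|\pi_\ell-\pi_\mu\|_{\rm row}\le\frac{\|z_\ell-Q_\mu\|_\infty}{\eta}\le b_\ell+n_\ell,$$
*where*
$$b_\ell=\frac{R+D^2\log(\ell+1)/(2\eta)}{\eta(1-\gamma)(\ell+1)},\qquad n_\ell=\frac{2\sum_{i<\ell}e_i}{\eta(1-\gamma)(\ell+1)}.$$

**MF-TRPO.** At iteration $k$, run $L$ steps of TRPO at $\mu_{k-1}$ with exact $Q$-functions, so that $D=B$ and $n_\ell=0$. Then set
$$\mu_k=(1-\beta_k)\mu_{k-1}+\beta_k\zeta_k, \tag{7}$$
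with $\zeta_k=\mu_{k-1}(\mathsf P^{\pi_L}_{\mu_{k-1}})^M$.

**Theorem 4.2.** *Under A-1, A-2 and (5), Exact MF-TRPO satisfies*
$$\|\mu_k-\mu_\star\|_2^2\le\Gamma_k+\frac{4\kappa^2}{\tau^2}\min\{2,b_L\}^2.$$

The last term is at most $8\kappa^2b_L/\tau^2=O(\log L/L)$, which is the original bound. It is in fact $O(\log^2L/L^2)$.

**Corollary 4.3.** *Assume also A-3, and let $\pi_L$ be the output of exact TRPO at $\mu_k$. Then $\phi(\pi_L,\mu_k)\le C(\Gamma_k+b_L^2)$, where $C$ depends only on the model.*

## 5. Stochastic approximation: Sample-Based MF-TRPO

**TRPO.** At step $\ell$, draw $I$ independent pairs with $s_i\sim d^{\pi_\ell}_{\nu,\mu}$ and $a_i$ uniform. To draw $s_i$, reset and follow $\pi_\ell$, stopping with probability $1-\gamma$ before each step. From $(s_{i,0},a_{i,0})=(s_i,a_i)$, continue with $\pi_\ell$ and record
$$U_i=r(s_i,a_i,\mu)+\sum_{t=1}^T\gamma^t\big[r(s_{i,t},a_{i,t},\mu)+\eta H(\pi_\ell(\cdot|s_{i,t}))\big]\in[0,B],$$
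where $H$ is the Shannon entropy. With $N_s=\#\{i:s_i=s\}$, the estimator is
$$\hat Q_\ell(s,a)=\frac{|\mathcal A|}{N_s}\sum_{i:\,s_i=s}\mathbf 1\{a_i=a\}\,U_i.$$
If $N_s=0$, the policy at $s$ is left unchanged, which in (6) means $\hat Q_\ell(s,\cdot)=z_\ell(s,\cdot)$. By induction, all entries lie in $[0,D]$ with $D=|\mathcal A|B$.

**Proposition 5.1.** *Under A-4, $e_\ell\le\gamma^{T+1}B+X_\ell$ for a random variable $X_\ell\ge0$ that satisfies, conditionally on the past,*
$$\mathbb P(X_\ell>x)\le2|\mathcal S||\mathcal A|\exp\Big(-\frac{pIx^2}{2D^2}\Big)\qquad\text{for all }x\ge0.$$

The output $\hat\pi$ follows $\pi_\ell$, with $\ell$ drawn from a distribution $w$ on $\{0,\dots,L\}$. We allow the uniform distribution, which is the original choice, and the point mass at $L$. The index may be redrawn at each step, so that $\hat\pi=\sum_\ell w_\ell\pi_\ell$, or once per trajectory. In the second case, $\lambda_{\hat\pi,\mu}$ and $J(\hat\pi,\cdot,\cdot)$ in (3) denote $w$-averages.

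**MF-TRPO.** At iteration $k$, compute $\hat\pi$ at $\mu_{k-1}$. Run $P$ independent trajectories of $M$ steps under $\hat\pi$, with population and initial law both equal to $\mu_{k-1}$. Apply (7), with $\zeta_k$ the empirical law of the endpoints.

To start from $\mu_{k-1}$, draw a target state from this known vector and reset until it appears. By (4), this takes at most $C_\nu/(1-\gamma)$ resets on average.

**Theorem 5.2 (main theorem).** *Assume A-1, A-2, A-4 and (5). Let $\epsilon>0$ and $\delta\in(0,1)$, and suppose that in every iteration*
$$P\ge\frac{64}{\epsilon^2}\log\frac2\delta,\qquad I\ge\frac{D^2}{4\epsilon^2}\log\frac{6|\mathcal S||\mathcal A|}{\delta},\qquad T\ge\frac{\log(R/\epsilon)}{1-\gamma}. \tag{8}$$
*Then, for each $k$, with probability at least $1-\delta$,*
$$\|\mu_k-\mu_\star\|_2^2\le\Gamma_k+\frac{16\kappa^2}{\tau^2}\Big(\mathcal E_L+\min\{2,\chi\}^2\Big)+\frac{2\epsilon^2}{\tau^2}, \tag{9}$$
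*where*
$$\mathcal E_L=\sum_{\ell=0}^Lw_\ell\min\{2,b_\ell\}^2\le4b_L,\qquad\chi=\frac{12\sqrt{C_\nu}}{\eta(1-\gamma)^2}\,\epsilon.$$

For $\epsilon\le1$, the right side of (9) is at most
$$\Gamma_k+\frac{64\kappa^2b_L+32\kappa^2\chi+2\epsilon}{\tau^2}.$$
This proves (1) for all $L\ge2$, with $C$ independent of $k$, $L$, $\epsilon$ and $\delta$. The case $\epsilon>1$ of (1) is trivial.

**Corollary 5.3.** *Assume also A-3, and let $\hat\pi$ be the output of sample-based TRPO at $\mu_k$. With probability at least $1-\delta$,*
$$\phi(\hat\pi,\mu_k)\le C\Big(\Gamma_k+\sum_\ell w_\ell b_\ell^2+\epsilon^2\Big),$$
*where $C$ depends only on the model. With a constant positive step size, an $\varepsilon$-MFNE is obtained with this probability from an expected $\widetilde O(\varepsilon^{-2})$ calls to the environment for the uniform mixture, and $\widetilde O(\varepsilon^{-3/2})$ calls for the last iterate.*

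Since $\phi\le\sqrt{B\phi}$, Corollaries 4.3 and 5.3 imply the original exploitability bounds, which involve the square roots of the errors.

## 6. Conclusion

The convergence of MF-TRPO follows from two scalar recursions, one for the Bellman residual and one for the distance to equilibrium. Sampling errors enter both as weighted averages, so the batch sizes need not grow with the number of iterations. We do not claim that the exponent $3/2$ is optimal. For a single regularized MDP, other schemes reach an expected value gap $\varepsilon$ with $\widetilde O(1/\varepsilon)$ samples (Chen et al., 2026).

# Appendix

Appendices A and B prove the results of Sections 4 and 5. Appendix C contains the elementary estimates they use. Appendix D compares our statement with the printed one and plays no part in the proofs.

We use four classical inequalities (Boucheron et al., 2013).

- *Hoeffding's lemma:* $\log\mathbb Ee^h-\mathbb Eh\le c^2/2$ if $|h|\le c$.
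- *Hoeffding's inequality:* a mean of $n$ independent variables in $[0,D]$ differs from its expectation by more than $x$ with probability at most $2e^{-2nx^2/D^2}$.
- *McDiarmid's inequality:* if changing any one of $n$ independent arguments changes $Y$ by at most $c$, then $\mathbb P(Y>\mathbb EY+x)\le e^{-2x^2/(nc^2)}$.
- *Pinsker's inequality:* $\|q-q'\|_1^2\le2\,\mathrm{KL}(q\|q')$.

## A. Exact algorithms

### A.1. TRPO as a damped Newton method

*Proof of Proposition 4.1.* Let $G(z)=\mathcal T_\mu z-z$ and $G_\ell(z)=\mathcal T_\mu^{\pi_\ell}z-z$. The map $G_\ell$ is affine and $2$-Lipschitz, and it vanishes at $Q_\mu^{\pi_\ell}$. By Lemma C.1(a) and (b),
$$\|G(z)-G_\ell(z)\|_\infty\le\frac{\|z-z_\ell\|_\infty^2}{2\eta}.$$
Applying $G_\ell$ to the convex combination (6) gives
$$(\ell+2)\,G_\ell(z_{\ell+1})=(\ell+1)\,G(z_\ell)+G_\ell(\hat Q_\ell).$$
Both $z_\ell$ and $\hat Q_\ell$ have entries in $[0,D]$, so $\|z_{\ell+1}-z_\ell\|_\infty\le D/(\ell+2)$. Hence
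$$(\ell+2)\|G(z_{\ell+1})\|_\infty\le(\ell+1)\|G(z_\ell)\|_\infty+2e_\ell+\frac{D^2}{2\eta(\ell+2)}.$$
Since $\|G(0)\|_\infty\le R$, summation yields
$$(\ell+1)\|G(z_\ell)\|_\infty\le R+2\sum_{i<\ell}e_i+\frac{D^2}{2\eta}\log(\ell+1).$$
Conclude with (2) and Lemma C.1(c). ∎

### A.2. The population update

**Lemma A.1.** *Assume A-1, A-2 and (5), and let (7) hold with arbitrary $\zeta_j\in\mathcal P(\mathcal S)$. Then*
$$\|\mu_k-\mu_\star\|_2^2\le\Gamma_k+\frac4{\tau^2}\sum_{j=1}^kc_j\|\zeta_j-\Phi(\mu_{j-1})\|_2^2,$$
*where the weights $c_j=\frac{\tau\beta_j}2\prod_{i=j+1}^k(1-\frac{\tau\beta_i}2)$ are nonnegative and have sum at most $1$.*

*Proof.* Cauchy–Schwarz in A-2 gives $\tau\le1+\Lambda$, so (5) implies $\tau\beta_j\le1$ as well as $\beta_j\le1/2$. Write $\beta=\beta_j$, $u=\mu_{j-1}-\mu_\star$ and $v=\Phi(\mu_{j-1})-\Phi(\mu_\star)$. By A-2 and (5),
$$\|(1-\beta)u+\beta v\|_2^2\le\big[1-2\tau\beta+\beta^2(\Lambda^2+2\tau-1)\big]\|u\|_2^2\le(1-\tau\beta)\|u\|_2^2.$$
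The triangle inequality now gives
$$\|\mu_j-\mu_\star\|_2\le\Big(1-\frac{\tau\beta}2\Big)\|u\|_2+\frac{\tau\beta}2\cdot\frac2\tau\|\zeta_j-\Phi(\mu_{j-1})\|_2.$$
Square this using convexity, and iterate. The initial term receives the weight $1-\sum_jc_j=\prod_j(1-\tau\beta_j/2)\le\exp(-\frac\tau2\sum_j\beta_j)$. ∎

*Proof of Theorem 4.2.* Lemma C.2 and Proposition 4.1 give $\|\zeta_j-\Phi(\mu_{j-1})\|_2\le\kappa\min\{2,b_L\}$. Apply Lemma A.1. ∎

*Proof of Corollary 4.3.* Combine Theorem 4.2 with Lemma C.3, in which $\Delta\le\eta b_L$. ∎

## B. Model free algorithms

### B.1. High probability estimates

*Proof of Proposition 5.1.* Condition on the past. Let $\bar Q(s,a)=\mathbb E[U_i\mid s_i=s,a_i=a]$ and $X_\ell=\|\hat Q_\ell-\bar Q\|_\infty$. Truncation gives $\|\bar Q-Q_\mu^{\pi_\ell}\|_\infty\le\gamma^{T+1}B$. Since $X_\ell\le D$, we may assume $y:=x^2/D^2\le1$.

Given $s_1,\dots,s_I$, Hoeffding's inequality bounds the probability that $|\hat Q_\ell(s,a)-\bar Q(s,a)|>x$ by $2e^{-2N_sy}$. This bound is trivially valid when $N_s=0$ as well. By (4), $N_s$ is binomial with success probability at least $p$, so
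$$\mathbb Ee^{-2N_sy}\le\exp\big(-pI(1-e^{-2y})\big)\le e^{-pIy/2}.$$
Sum over $(s,a)$. ∎

The next lemma takes the place of a union bound. It requires no independence.

**Lemma B.1.** *Let finitely many variables $X_i\ge0$ satisfy $\mathbb P(X_i>x)\le Ne^{-x^2/(2v)}$ for all $x\ge0$. Let $\alpha_i\ge0$ be deterministic, with $\sum_i\alpha_i\le1$. With probability at least $1-\delta/2$,*
$$\sum_i\alpha_iX_i^2\le4v\log\frac{2(N+1)}\delta.$$

*Proof.* We have $\mathbb Ee^{X_i^2/(4v)}=1+\int_0^\infty e^u\,\mathbb P(X_i^2>4vu)\,du\le1+N$. By convexity, the same bound holds with $\sum_i\alpha_iX_i^2$ in place of $X_i^2$. Apply Markov's inequality. ∎

### B.2. Convergence of Sample-Based MF-TRPO

*Proof of Theorem 5.2.* A first subscript $j$ refers to the TRPO run at $\mu_{j-1}$. Let $\bar\zeta_j$ be the expectation of $\zeta_j$ given that run and the past, and let $Y_j=\|\zeta_j-\bar\zeta_j\|_2$. For either way of drawing the index, Lemma C.2 and convexity give
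$$\|\bar\zeta_j-\Phi(\mu_{j-1})\|_2\le\kappa\sum_\ell w_\ell\|\pi_{j,\ell}-\pi_{\mu_{j-1}}\|_{\rm row}.$$
Thus, by Lemma A.1 and Proposition 4.1,
$$\|\mu_k-\mu_\star\|_2^2\le\Gamma_k+\frac8{\tau^2}\sum_jc_jY_j^2+\frac{8\kappa^2}{\tau^2}\sum_{j,\ell}c_jw_\ell\min\{2,b_\ell+n_{j,\ell}\}^2. \tag{10}$$

*Population noise.* Conditionally, $\mathbb EY_j^2\le1/P$, and changing one endpoint changes $Y_j$ by at most $\sqrt2/P$. McDiarmid's inequality gives
$$\mathbb P(Y_j>x)\le\exp\big(-P(x-P^{-1/2})_+^2\big)\le e\cdot e^{-Px^2/2}.$$
By Lemma B.1 and (8), with probability at least $1-\delta/2$,
$$\sum_jc_jY_j^2\le\frac4P\log\frac8\delta\le\frac{\epsilon^2}4.$$

*Evaluation noise.* Give $X_{j,i}$ the weight $\alpha_{j,i}=c_j\sum_{\ell>i}w_\ell/(\ell+1)$. These weights have sum at most $1$. By (8), $\gamma^{T+1}B\le\epsilon/(1-\gamma)\le\epsilon/\sqrt p$. Proposition 5.1 and Lemma B.1, with $v=D^2/(pI)$, show that with probability at least $1-\delta/2$,
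$$\sum_{j,i}\alpha_{j,i}e_{j,i}^2\le\frac{2\epsilon^2}p+\frac{8D^2}{pI}\log\frac{6|\mathcal S||\mathcal A|}\delta\le\frac{34\epsilon^2}p.$$
On this event, Cauchy–Schwarz gives
$$\sum_{j,\ell}c_jw_\ell n_{j,\ell}^2\le\frac4{\eta^2(1-\gamma)^2}\sum_{j,i}\alpha_{j,i}e_{j,i}^2\le\chi^2. \tag{11}$$
The last sum in (10) is then at most $\min\{4,2\mathcal E_L+2\chi^2\}\le2\mathcal E_L+2\min\{2,\chi\}^2$. This proves (9).

*The bound on $\mathcal E_L$.* For the last iterate, $\mathcal E_L\le2b_L$. For the uniform mixture, put $a=(L+1)b_L$. Then $b_\ell\le a/(\ell+1)$ for $\ell\le L$, and
$$(L+1)\,\mathcal E_L\le\int_0^\infty\min\{2,a/x\}^2\,dx=4a.\qquad∎$$

### B.3. $\varepsilon$-MFNE

*Proof of Corollary 5.3.* Apply the argument for (11) to the single run at $\mu_k$, with weight $1$. With probability at least $1-\delta/2$,
$$\Delta^2:=\sum_\ell w_\ell\|z_\ell-Q_{\mu_k}\|_\infty^2\le2\eta^2\Big(\sum_\ell w_\ell b_\ell^2+\chi^2\Big).$$
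Lemma C.3 and (9) give the claimed bound with probability at least $1-3\delta/2$. The conditions (8) for $(\epsilon,\delta)$ imply those for $(\sqrt2\epsilon,\delta/2)$, so doubling $C$ raises this probability to at least $1-\delta$.

The expected number of calls per outer iteration is at most
$$LI\Big(T+1+\frac1{1-\gamma}\Big)+P\Big(M+\frac{C_\nu}{1-\gamma}\Big).$$
Take $k=O(\log(1/\varepsilon))$ and $\epsilon$ of order $\sqrt\varepsilon$. Then (8) allows $I,P=\widetilde O(1/\varepsilon)$ and $T=\widetilde O(1)$. For the uniform mixture, $L=O(1/\varepsilon)$ suffices because $\sum_{\ell\ge0}b_\ell^2<\infty$. For the last iterate, $L=\widetilde O(\varepsilon^{-1/2})$ suffices. ∎

## C. Technical Lemmata

### C.1. The softmax

**Lemma C.1.** *At every state, for all $\pi$, $y$ and $z$:*

*(a) $Fz-F^\pi z=\eta\,\mathrm{KL}(\pi\|\sigma(z))$;*

*(b) $\mathrm{KL}(\sigma(y)\|\sigma(z))\le\|z-y\|_\infty^2/(2\eta^2)$;*

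*(c) $\|\sigma(y)-\sigma(z)\|_1\le\|z-y\|_\infty/\eta$.*

*Proof.* For (a), substitute $z=Fz+\eta\log\sigma(z)$ in $F^\pi z$. For (b), let $h=(z-y)(s,a)/\eta$ with $a\sim\sigma(y)(\cdot|s)$. The divergence equals $\log\mathbb Ee^h-\mathbb Eh$, and Hoeffding's lemma applies. Pinsker's inequality then gives (c). ∎

### C.2. Lipschitz estimates

**Lemma C.2.** *For every stochastic matrix $\mathsf N$ and all $\xi,\mu\in\mathcal P(\mathcal S)$,*
$$\|\xi\mathsf N^M-\xi\mathsf K_\mu^M\|_1\le\kappa\|\mathsf N-\mathsf K_\mu\|_{\rm row}.$$

*Proof.* The difference equals $\sum_{t<M}u_t\mathsf K_\mu^t$, where $u_t=\xi\mathsf N^{M-1-t}(\mathsf N-\mathsf K_\mu)$. We have $\|u_t\mathsf K_\mu^t\|_1\le\|u_t\|_1\le\|\mathsf N-\mathsf K_\mu\|_{\rm row}$. Since $u_t$ has sum zero, it is $\|u_t\|_1/2$ times a difference of two distributions. So A-3 also gives $\|u_t\mathsf K_\mu^t\|_1\le2C_{\rm Erg}\rho^t\|u_t\|_1$. ∎

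*Proof of Proposition 3.1.* By A-1,
$$\|\mathcal T_\mu Q_{\mu'}-\mathcal T_{\mu'}Q_{\mu'}\|_\infty\le(L_r+\gamma BL_{\mathsf P})\|\mu-\mu'\|_2.$$
The first claim is therefore (2) with $z=Q_{\mu'}$. The second follows from the first, A-1 and Lemma C.1(c). Finally, Lemma C.2 gives $\|\Phi(\mu)-\Phi(\mu')\|_1\le\|\mu-\mu'\|_1+\kappa L_{\mathsf K}\|\mu-\mu'\|_2$. ∎

### C.3. Bound on the exploitability

**Lemma C.3.** *Assume A-1, A-2 and A-3. Let $\pi$ be the $w$-mixture of the policies $\sigma(z_\ell)$, and let $\Delta^2=\sum_\ell w_\ell\|z_\ell-Q_\mu\|_\infty^2$. Then*
$$\phi(\pi,\mu)\le C\big(\Delta^2+\|\mu-\mu_\star\|_2^2\big),$$
*where $C$ depends only on the model.*

*Proof.* First let $\pi=\sum_\ell w_\ell\sigma(z_\ell)$ and $\lambda=\lambda_{\pi,\mu}$. Since $\mathsf K_{\mu_\star}$ has only one stationary distribution, $\mathrm{Id}-\mathsf K_{\mu_\star}$ is invertible on row vectors of sum zero. Let $\kappa_\star$ be the $\ell_1$-operator norm of the inverse; it is at most $2C_{\rm Erg}/(1-\rho)$ when $\rho<1$. The identity $(\lambda-\mu_\star)(\mathrm{Id}-\mathsf K_{\mu_\star})=\lambda(\mathsf P_\mu^\pi-\mathsf K_{\mu_\star})$ gives
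$$\|\lambda-\mu_\star\|_1\le\kappa_\star\big(\Delta/\eta+L_{\mathsf K}\|\mu-\mu_\star\|_2\big). \tag{12}$$

By Lemma C.1(a), the value gap $W=FQ_\lambda-F^\pi Q_\lambda^\pi$ satisfies $W=\eta\,\mathrm{KL}(\pi\|\pi_\lambda)+\gamma\mathsf P_\lambda^\pi W$. Convexity of the divergence, Lemma C.1(b) and Proposition 3.1 yield
$$\phi(\pi,\mu)\le\|W\|_\infty\le\frac{\sum_\ell w_\ell\|z_\ell-Q_\lambda\|_\infty^2}{2\eta(1-\gamma)}\le\frac{\Delta^2+L_Q^2\|\mu-\lambda\|_2^2}{\eta(1-\gamma)}. \tag{13}$$
Insert (12) into (13). If the index is drawn once per trajectory, apply the two identities to each $\sigma(z_\ell)$ and average. This gives (12) and (13) again. ∎

## D. Comparison with the printed statement

Theorem and algorithm numbers in this appendix refer to Ocello et al. (2025).

### D.1. Conventions

We take the sign of the entropy that agrees with the softmax update. In A-1 we compare kernels at the same action; using the $\ell_1$-norm rather than entries only rescales $L_{\mathsf P}$. Rollouts begin with the sampled action. Their Algorithm 3 writes expected returns, and Proposition 5.1 holds for these too, since its proof uses only the range and the mean of $U_i$.

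Our exact TRPO updates every state, while their Algorithm 1 updates the states reachable from $\nu$. The two coincide under A-4. More generally, they give the same population iterates whenever those states carry all the mass of the current population. The appeal to Shani et al. (2020) already presupposes this coverage.

Their conditions on the sample sizes, as given in Theorems D.2 and D.4, are the same bound on $P$ as in (8), together with
$$I\ge\frac{|\mathcal A|^2(\|r\|_\infty^2+\eta^2\log^2|\mathcal A|)\big(|\mathcal S|\log(2|\mathcal A|)+\log\frac1\delta\big)}{(1-\gamma)^2\epsilon^2},\qquad T\ge\frac{\log(|\mathcal A|R/\epsilon)}{1-\gamma}.$$
(The last fraction inside the logarithm is printed upside down, and Theorem D.4 omits the square on $\|r\|_\infty$.) These conditions imply (8), because $R^2\le2(\|r\|_\infty^2+\eta^2\log^2|\mathcal A|)$ and $6|\mathcal S||\mathcal A|\le(2|\mathcal A|)^{2|\mathcal S|}$.

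In our version of (1), the powers of $1/\tau$, $1/\eta$, $1/(1-\gamma)$, $|\mathcal A|$ and $C_\nu$ are no larger than the printed ones. The factor $\kappa^2$ replaces their $C_{{\rm Erg},M}$. That constant vanishes when $L_{\mathsf P}=0$, so it cannot measure the effect of a policy error.

Both examples below have one action, $r\equiv1$, $\gamma=0$ and $M=1$. The iterates then do not depend on $L$. Letting $L,P\to\infty$ and $\epsilon\to0$, a bound of the form (1) would force the noiseless iterates to satisfy
$$\|\mu_k-\mu_\star\|_2\le\|\mu_0-\mu_\star\|_2. \tag{14}$$

### D.2. The step size

The printed thresholds are $\tau/(4\Lambda_0^2+2\tau)$ and $\tau/(6\Lambda_0^2+2\tau)$, where $\Lambda_0=C_{\pi,\mu}C_{{\rm Erg},M}$ is used as a Lipschitz constant of $\Phi$. Whenever it is one, both thresholds imply (5).

It need not be one. Take two states and
$$\mathsf P(1|s,\mu)=\big(1+e^{32(\mu(1)-1/2)}\big)^{-1}.$$
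All four assumptions hold for any $\tau\in(0,1]$ and any $\nu$ of full support. The printed formula gives $\Lambda_0=0$ and so allows $\beta=1/4$. The update of $\mu(1)$ then has derivative $3/4-8/4=-5/4$ at the equilibrium $1/2$, which contradicts (14).

### D.3. The initialization

For a constant step $\beta$, the replay routine in their Algorithm 8 starts iteration $k$ from a law $m_{k-1}$, where
$$\varrho_k=\varrho_{k-1}(\mathsf P_{\mu_k}^{\hat\pi_k})^M,\qquad m_k=(1-\beta)m_{k-1}+\beta\varrho_k,\qquad\varrho_0=m_0=\mu_0=\nu.$$
In general $m_{k-1}\ne\mu_{k-1}$, and no positive step-size threshold repairs the bound.

Take three states. Identify the plane of $\mathcal P(\mathcal S)$ isometrically with $\mathbb C$, placing the uniform law at $0$. For $\theta\in(0,1)$, put
$$g(u)=iu\min\Big\{8,\tfrac12\log\tfrac1{|u|}\Big\},\qquad\mathsf P(\cdot|s,\mu)=(1-\theta)\delta_s+\theta g(\mu).$$
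We have $|g|\le1/(2e)$, which is less than the inradius $1/\sqrt6$ of the simplex, so $\mathsf P$ is a kernel. The map $g$ is Lipschitz, and the symmetric part of its derivative has norm at most $1/2$. Hence all four assumptions hold for $\nu$ of full support, with $\tau=\theta/2$, $\rho=1-\theta$ and $\mu_\star=0$.

Near $0$ we have $g(u)=8iu$. For any fixed number of iterations and $\nu$ close enough to $0$, the noiseless recursion is therefore linear:
$$\varrho_k=(1-\theta)\varrho_{k-1}+8i\theta\mu_k,\qquad\mu_k=\mu_{k-1}+\beta\big[(1-\theta)m_{k-1}+(8i\theta-1)\mu_{k-1}\big].$$
For fixed $\theta$ and bounded $k\beta$, this linear system satisfies $|\varrho_k-8i\mu_k|=O\big((1-\theta)^k+\beta\big)|\nu|$. As $\beta\to0$ and $k\beta\to t$, the pair $(m_k,\mu_k)$ thus converges to the solution of
$$\dot m=8i\mu-m,\qquad\dot\mu=(1-\theta)m+(8i\theta-1)\mu,\qquad m(0)=\mu(0)=\nu.$$
At $\theta=0$, the solution is $\mu(t)=\nu e^{-t}\big(\cosh(\omega t)+\omega^{-1}\sinh(\omega t)\big)$ with $\omega=2+2i$. It is unbounded for $\nu\ne0$.

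Choose $t$ with $|\mu(t)/\nu|>2$. Then choose, in this order, a small $\theta>0$, any sufficiently small $\beta>0$, and $\nu\ne0$ close enough to $0$. For $k=\lfloor t/\beta\rfloor$ we obtain $|\mu_k|>2|\mu_0|$, which contradicts (14).
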